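\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\n}{\bm{n}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Limits of Game-Theoretic LLM Alignment:\\ Approximate Preference Matching and\\ Smith Consistency without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

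\begin{document}
\maketitle

\begin{abstract}
Game-theoretic alignment trains a large language model (LLM) toward the equilibrium of a zero-sum game whose payoff is a function of pairwise human preferences. Shi et al.\ (2025) proved that no smooth payoff makes this equilibrium equal to the preference-matching policy of the Bradley-Terry-Luce model, and they left non-smooth payoffs open. We show that even approximate matching is impossible, for every measurable payoff. On responses whose rewards differ by less than $B$, the worst-case total variation error equals $1$ unless the payoff is almost everywhere constant. The minimax error is exactly $\tanh(B/4)$, and it is attained by a game that ignores the preferences. If the number of responses is known to lie between $m\geqslant3$ and $M$, the minimax error over all payoffs is $\Theta(1-m/M)$. We also determine all payoffs that match exactly at a given size $n\geqslant3$. Finally, we characterize Smith consistency for arbitrary payoffs, removing the continuity assumption of the earlier characterization.
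\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly aligned using human comparisons between pairs of responses. Reinforcement learning from human feedback (\texttt{RLHF}) \citep{ouyang} summarizes these comparisons by a reward $r$ through the Bradley-Terry-Luce (BTL) model \citep{bt},
\begin{equation}\label{eq:btl}
\cP(y\succ y')=\frac{\exp(r(y))}{\exp(r(y))+\exp(r(y'))}\,,
\end{equation}
where $\cP(y\succ y')$ is the share of people who favor $y$ over $y'$ for a fixed prompt. Nash learning from human feedback (\texttt{NLHF}) \citep{munos} uses $\cP$ itself as the payoff of a zero-sum game between two policies. \citet{shi} allowed a general mapping $\Psi:[0,1]\to\R$ and studied
\begin{equation}\label{eq:game}
\max_{\p}\min_{\q}\ \mathbb{E}_{y\sim\p,\,y'\sim\q}\left[\Psi\left(\cP(y\succ y')\right)\right].
\end{equation}

They examined two opposite goals. \emph{Smith consistency} asks the solution to stay inside the smallest set of responses that beat all the others by majority. They characterized it for mappings that are continuous at $1/2$. \emph{Preference matching} \citep{xiao24} asks the solution to generate $y$ with probability proportional to $\exp(r(y))$, so that minority opinions keep their share. Their Theorem 5.1 shows that this cannot hold for all targets if the payoff matrix has a constant diagonal and its other entries are a smooth function of ratios of target probabilities, with neither depending on the number of responses.

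That theorem leaves two possibilities open. A non-smooth payoff might succeed, and \citet{shi} pose the continuous case as an open problem. More importantly for practice, a payoff might miss the target by only a negligible amount. In this paper we rule out both and determine the best achievable error.

\subsection{Summary of Contributions}

\begin{itemize}
\item We characterize Smith consistency, and diversity through mixed strategies, with no assumption on $\Psi$ (Theorem \ref{thm:smith}).
\item Our main result shows that every measurable payoff that is not almost everywhere constant has worst-case matching error $1$, the largest possible value. It also gives the exact minimax error for every reward range (Theorem \ref{thm:main}). The open problem on continuous mappings is settled as a special case (Corollary \ref{cor:cont}).
\item We quantify the value of knowing the number of responses. For arbitrary payoffs, including non-measurable ones, we classify exact matching at one size and exclude it at two (Theorem \ref{thm:exact}). We then find the minimax error over a range of sizes, up to an absolute constant (Theorem \ref{thm:window}).
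\end{itemize}

Table \ref{tab:summary} compares these results with the earlier ones.

\begin{table}[htbp]
\caption{Comparison with \citet{shi}. Errors are in total variation.}
\label{tab:summary}
\centering\small
\begin{tabular}{l|l|l}
\toprule
 & \citet{shi} & This paper\\ \midrule
Smith consistency & characterized if continuous at $1/2$ & characterized for all $\Psi$\\ \midrule
Exact matching & no smooth payoff for all sizes & no payoff for any two sizes\\ \midrule
Error, reward range $B$ & no bound & minimax $\tanh(B/4)$ (measurable)\\ \midrule
Error, sizes in $[m,M]$ & zero if $m=M$ & minimax $\Theta(1-m/M)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Applying a mapping $\Psi$ to preferences goes back to \citet{azar}. For the identity mapping, the solutions of \eqref{eq:game} are maximal lotteries \citep{fishburn}. Their Condorcet and Smith consistency were studied in the alignment setting by \citet{maura} and \citet{liu}. The closest work to ours is \citet{shi}. The necessity part of Theorem \ref{thm:smith} enlarges their four- and six-response examples, and the payoff behind our positive results is a one-parameter extension of a matrix from their Section 5.

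\citet{xiao24} introduced preference matching and obtained it for \texttt{RLHF} through regularization, and \citet{xiao25} treated it as an axiom. \citet{koriyama} noted that both their Markov chain method and KL-regularized \texttt{NLHF} return an exponential tilt of the reference policy when the utility is additive. Such methods lie outside \eqref{eq:game}. We know of no earlier lower bound on the matching error that holds for all payoffs in \eqref{eq:game}.

Our hard instances consist of nearly identical responses. It is classical that Luce's choice rule is sensitive to duplicates \citep{debreu} and that equilibria of symmetric games are not \citep{laffond,brandl}. Approximate duplicates were studied by \citet{procaccia} and \citet{delemazure}. This contrast motivates our proofs but does not imply the results, because an asymmetric game can count duplicates through its diagonal.

\section{Preliminaries}

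We fix a prompt with responses $y_1,\ldots,y_n$. A preference is any array with values in $[0,1]$ such that $\cP(y\succ y')+\cP(y'\succ y)=1$. We say that $y$ \emph{beats} $y'$ when $\cP(y\succ y')>1/2$. As in \citet{shi}, we exclude ties, which only makes impossibility results stronger.

\begin{assumption}[No-Tie]\label{ass:notie}
Of any two distinct responses, one beats the other.
\end{assumption}

\paragraph{Notation.} In a matrix game $A$ the row player maximizes, and $\val(A)$ is the value. A \emph{Nash solution} is an optimal row strategy. A strategy is \emph{$\epsilon$-optimal} if it guarantees the value up to $\epsilon$. A column $j$ is \emph{tight} for an optimal $\p$ if $(\p^\top A)_j=\val(A)$. A game is \emph{completely mixed} if all optimal strategies of both players have full support. We write $\p(Z)$ for the mass of a set $Z$, and $\TV(\p,\p')=\max_Z|\p(Z)-\p'(Z)|$.

We use three standard facts, each of which also holds with the players exchanged.
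\begin{itemize}
\item[(F1)] A column used by some optimal $\q$ is tight for every optimal $\p$.
\item[(F2)] Some optimal $\p$ has at least as many tight columns as positive coordinates. Any optimal vertex of the row player's linear program has this property. We call such a $\p$ \emph{basic}.
\item[(F3)] If $A_k\to A$, $\epsilon_k\to0$ and $\p_k$ is $\epsilon_k$-optimal in $A_k$, then every limit point of $(\p_k)$ is optimal in $A$. In particular, small perturbations of a completely mixed game are completely mixed.
\end{itemize}

The next two lemmas are proved in Appendix \ref{app:lemmas}. The second is an approximate form of composition consistency \citep{laffond,brandl}.

\begin{lemma}[\citealp{kaplansky}]\label{lem:kap}
Suppose that in a square game all optimal strategies of one player have full support. Then the game is completely mixed, and each player has exactly one optimal strategy.
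\end{lemma}

\begin{lemma}[Merging]\label{lem:merge}
Partition the rows of $A$ into $k$ nonempty groups, and likewise its columns. Let $G$ be a $k\times k$ matrix. Suppose that all entries of block $(a,c)$ are within $\delta$ of $G_{ac}$ for $a\neq c$, and that the value of block $(a,a)$ is within $\delta$ of $G_{aa}$. Then $|\val(A)-\val(G)|\leqslant\delta$, and the group masses of any optimal strategy of either player are $2\delta$-optimal in $G$.
\end{lemma}

In this setting, the \emph{lift} of a distribution $\bm P$ on the groups picks group $a$ with probability $P_a$ and then plays an optimal row strategy of block $(a,a)$.

\section{Smith Consistency}

In this section, we recall the definition of Smith consistency and characterize it in Theorem \ref{thm:smith}. The proof is in Section \ref{sec:pf-smith}.

\begin{definition}[Smith Consistency]
The Smith set is the smallest nonempty set of responses whose members beat all non-members. If it has one member, that member is the Condorcet winning response. Problem \eqref{eq:game} is Smith consistent if, for every preference, all Nash solutions are supported on the Smith set.
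\end{definition}

By Theorem 3.1 of \citet{shi}, a Condorcet winning response is always the unique Nash solution if and only if
\begin{equation}\label{eq:condorcet}
\Psi(t)<\Psi(1/2)\leqslant\Psi(1-t)\qquad\text{for all }0\leqslant t<1/2\,.
\end{equation}
Their results beyond this point require continuity at $1/2$, so we ask:
\begin{center}
\emph{Which mappings, continuous or not, are Smith consistent?}
\end{center}

\begin{theorem}\label{thm:smith}
Let $\Psi^-=\sup_{t<1/2}\Psi(t)$ and $\Psi^+=\inf_{t>1/2}\Psi(t)$. Problem \eqref{eq:game} is Smith consistent if and only if \eqref{eq:condorcet} holds and
\begin{equation}\label{eq:smith}
\Psi^-\leqslant\frac{\Psi(t)+\Psi(1-t)}{2}\leqslant\Psi^+\qquad\text{for all }t\in[0,1]\,.
\end{equation}
Under \eqref{eq:condorcet}, the left inequality alone is necessary and sufficient for every Nash solution to use at least two responses whenever there is no Condorcet winning response.
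\end{theorem}

Under \eqref{eq:condorcet}, continuity at $1/2$ forces $\Psi^-=\Psi^+=\Psi(1/2)$, which recovers Theorems 3.2 and 4.2 of \citet{shi}. In general, the gap $[\Psi^-,\Psi^+]$ is exactly the amount of asymmetry the game can tolerate.

\begin{example}
Let $\Psi(1/2)=0$, and let $\Psi$ take arbitrary values in $[-3,-1]$ below $1/2$ and in $[1,3]$ above $1/2$. Then \eqref{eq:game} is Smith consistent.
\end{example}

\subsection{Proof of Theorem \ref{thm:smith}}\label{sec:pf-smith}

Smith consistency implies \eqref{eq:condorcet} by the result just quoted, so we assume \eqref{eq:condorcet} throughout.

We begin with necessity. It suffices to treat $t>1/2$. Place $2k+1\geqslant3$ responses on a circle, and let each beat the next $k$ with preference $t$. The uniform strategy of either player makes the payoff equal to
\[
\gamma_k=\frac{\Psi(1/2)+k\Psi(t)+k\Psi(1-t)}{2k+1}\,,
\]
which tends to the middle term of \eqref{eq:smith} as $k\to\infty$.

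\paragraph{Case 1.} Suppose the left inequality fails at $t$. Choose $k$ and $t'<1/2$ with $\gamma_k<\Psi(t')$. Add a response whose preference over each of the others is $t'$. It guarantees $\Psi(t')$, and the uniform strategy on the circle holds every row to at most $\Psi(t')$. It is therefore a pure Nash solution. It lies outside the Smith set, and there is no Condorcet winning response.

\paragraph{Case 2.} Suppose the right inequality fails at $t$. Choose $k$ and $t'>1/2$ with $\gamma_k>\Psi(t')$. Take two circles, and let every response of the first beat every response of the second with preference $t'$. A policy on the first circle guarantees at most $\Psi(t')$. Mixing the two uniform policies with weights $1-\epsilon$ and $\epsilon$ guarantees
\[
\min\left\{(1-\epsilon)\gamma_k+\epsilon\Psi(1-t'),\ (1-\epsilon)\Psi(t')+\epsilon\gamma_k\right\}>\Psi(t')
\]
for small $\epsilon>0$. Hence no Nash solution is supported on the Smith set.

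\medskip
For sufficiency, let $A$ be the payoff matrix on $n\geqslant2$ responses, with value $v$ and optimal strategies $\p,\q$. Let $c$ be the largest $A_{ij}$ such that $y_j$ beats $y_i$. Then $c\leqslant\Psi^-$ and $c<\Psi(1/2)\leqslant\Psi^+$. By the left inequality, all entries of $(A+A^\top)/2$ are at least $c$, and the diagonal ones exceed $c$. Thus $v\geqslant\q^\top A\q>c$. Without a Condorcet winning response, a pure policy guarantees at most $c$ and is not a Nash solution.

Now assume the right inequality as well. Let $S$ be the Smith set and $R$ its complement, and suppose $\p(R)>0$. A subscript $S$ or $R$ denotes conditioning on that set. We have $v<\Psi^+$: if $\p(S)=0$ then $v\leqslant c$, and otherwise
\[
v\leqslant\p^\top A\p_S\leqslant\p(S)\Psi^++\p(R)c<\Psi^+.
\]
Rows in $S$ earn at least $\Psi^+$ against columns in $R$, so $\q(S)>0$. By (F1), $\p_R^\top A\q=v$. Since $\p_R^\top A\q_S\leqslant c<v$, it follows that $\q(R)>0$ and $\p_R^\top A\q_R>v$. Applying (F1) again gives the contradiction
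\[
v=\p^\top A\q_R\geqslant\p(S)\Psi^++\p(R)\,\p_R^\top A\q_R>v\,.
\]
Hence $\p(R)=0$. \qed

\section{Impossibility of Approximate Preference Matching}

In this section, we define the matching error of a payoff, state our main result, and apply it to problem \eqref{eq:game}. The proof is in Section \ref{sec:pf-main}.

Under \eqref{eq:btl} and Assumption \ref{ass:notie}, distinct responses have distinct rewards. We therefore identify a response with its reward and call a finite nonempty set $X\subset\R$ an \emph{instance}. Its preference-matching policy is $\pi^X_r=e^r/\sum_{s\in X}e^s$. A \emph{payoff} is a function $g:\R\to\R$, and it defines the game
\[
A^X=\big(g(r-s)\big)_{r,s\in X}\,.
\]
Problem \eqref{eq:game} is the case $g(s)=\Psi(1/(1+e^{-s}))$. The matrices in Theorem 5.1 of \citet{shi} have diagonal $C$ and off-diagonal entries $f(\pi_i/\pi_j)$ with $f$ smooth. They are the case $g(0)=C$ and $g(s)=f(e^s)$ for $s\neq0$.

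\begin{definition}[Matching Error]
Let $\err(g,X)$ be the maximum of $\TV(\p,\bm\pi^X)$ over the Nash solutions $\p$ of $A^X$. For $0<B\leqslant\infty$, let $\cE_B(g)=\sup\{\err(g,X):\diam X<B\}$.
\end{definition}

Taking the worst Nash solution reflects the uniqueness requirement of \citet{shi}: the error is zero exactly when $\bm\pi^X$ is the only Nash solution. Their theorem gives no lower bound on the size of the error, which leads to our main question:
\begin{center}
\emph{How close to preference matching can a game come?}
\end{center}

\begin{theorem}[Impossibility of Approximate Preference Matching]\label{thm:main}
Let $0<B\leqslant\infty$, and let $g$ be Lebesgue measurable.
\begin{enumerate}
\item Suppose $g$ is not almost everywhere constant on $(-B,B)$. Then for every $\eta>0$, some instance of diameter less than $B$ has a Nash solution that puts mass more than $1-\eta$ on at most an $\eta$-fraction of the responses. Moreover, $\cE_B(g)=1$.
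\item Suppose $g$ is almost everywhere constant on $(-B,B)$. Then $\cE_B(g)\geqslant\tanh(B/4)$, with equality for $g(s)=\mathbf{1}\{s\neq0\}$.
\end{enumerate}
Hence the minimum of $\cE_B$ over measurable payoffs is $\tanh(B/4)$, where $\tanh\infty=1$.
\end{theorem}

The payoff $\mathbf{1}\{s\neq0\}$ always yields the uniform policy. In the worst case, then, no game improves on discarding the preference data. For finite $B$, any dependence on the data beyond a null set is strictly worse. This remains true for small $B$, when every target is nearly uniform.

\begin{corollary}\label{cor:cont}
In problem \eqref{eq:game}, every measurable $\Psi$ has $\cE_\infty=1$. If $\Psi$ is also continuous at $1/2$, then $\cE_B=1$ for every $B>0$.
\end{corollary}

\begin{proof}
Only the second claim needs an argument, and only when $g$ is almost everywhere constant on $(-B,B)$. By continuity the constant is $g(0)$. So $A^X$ is a constant matrix for almost every instance of size $n$ and diameter less than $B$. The least likely response is then a Nash solution, with error at least $1-1/n$.
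\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

We may assume $B<\infty$, since the case $B=\infty$ follows from large finite $B$. Adding a constant to $g$, we also assume $g(0)=0$.

We first prove the second part. If $\diam X<B$ and a set contains an $\alpha$-fraction of $X$, then its target mass exceeds $\alpha$ by at most
\[
\frac{e^B\alpha}{e^B\alpha+1-\alpha}-\alpha\,.
\]
The maximum of this expression is $\tanh(B/4)$, attained at $\alpha=1/(1+e^{B/2})$. We approach it by placing about this fraction of the rewards just below $B$ and the rest just above $0$. If $g$ is almost everywhere constant, such rewards can be chosen with all off-diagonal entries of $A^X$ equal. The uniform policy is then a Nash solution. For $g(s)=\mathbf{1}\{s\neq0\}$ it is the only one on every instance. This proves the second part.

In the first part, an $\eta$-fraction of the responses has target mass at most $e^B\eta$, so $\cE_B(g)=1$ follows from the concentration claim. Suppose that claim fails. Then there is $\eta\in(0,1/2)$ such that, whenever $\diam X<B$,
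\begin{equation}\label{eq:spread}
\p(Z)\geqslant\eta\quad\text{for every Nash solution $\p$ of $A^X$ and every $Z\subseteq X$ with $|Z|\geqslant(1-\eta)|X|$.}
\end{equation}
We will deduce that $g$ is almost everywhere constant on $(-B,B)$.

The idea is to replace a reward level by a large group of nearly equal rewards. By \eqref{eq:spread}, every level of a certain limiting game must then be able to receive mass $\eta$ (Steps 1 and 2). If $g$ is not almost everywhere constant, that game distinguishes almost all pairs of levels (Step 3). We can then split a level repeatedly until its mass is forced below $\eta$ (Step 4).

\paragraph{Step 1: homogeneous clusters.}
Call a measurable set $W\subseteq\R$ \emph{thick} if it has Lebesgue density $1$ at $0$. Finite intersections of thick sets are thick. A \emph{$b$-cluster in $W$} is a sequence $e_1<\cdots<e_b$ with $e_i-e_j\in W$ for all $i\neq j$. Clusters of every size exist, because $b$ independent uniform points of $[0,\delta]$ form one with probability tending to $1$ as $\delta\to0$.

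\begin{lemma}\label{lem:cluster}
There are $\sigma\in\{-1,1\}$ and $\mu,\nu\in[0,\infty]$ with the following property. For every $b$, every thick $W$ and every neighborhood $O$ of $(\mu,\nu)$ in $[0,\infty]^2$, some $b$-cluster in $W$ satisfies
\[
\big(\sigma g(e_i-e_j),\ \sigma g(e_j-e_i)\big)\in O\cap(0,\infty)^2\qquad\text{for all }i<j\,.
\]
\end{lemma}

\begin{proof}
Otherwise each point of the compact space $\{-1,1\}\times[0,\infty]^2$ has a triple $(b,W,O)$ for which the property fails. Finitely many of the sets $\{\sigma\}\times O$ cover the space. Take a very large cluster in the intersection of $(-B,B)$ with the corresponding sets $W$.

Color each pair $i<j$ as follows. If $g(e_i-e_j)$ and $g(e_j-e_i)$ have the same strict sign, use a member of the cover that contains this sign and their absolute values. Otherwise use one of two extra colors, according to whether $g(e_i-e_j)\geqslant0\geqslant g(e_j-e_i)$ or the reverse holds. By Ramsey's theorem \citep{ramsey}, there is a monochromatic subcluster of size larger than $1/\eta$ and than each of the finitely many $b$. By the choice of the triples, its color is an extra one. Its first or last element then gives a saddle point on the diagonal. This pure Nash solution contradicts \eqref{eq:spread}.
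\end{proof}

Put $z=\sigma\min\{\mu,\nu\}$. The game on any $k\geqslant2$ points of such a cluster has a value $\beta$ of sign $\sigma$, and
\begin{equation}\label{eq:beta}
\left(1-\frac1k\right)\min_{i\neq j}|g(e_i-e_j)|\leqslant|\beta|\leqslant\min\left\{\max_{i<j}|g(e_i-e_j)|,\ \max_{i<j}|g(e_j-e_i)|\right\},
\end{equation}
with indices ranging over those $k$ points. The lower bound comes from the uniform strategy of one player. The upper bound comes from the first and last pure strategies of the other.

A function $f$ is approximately continuous at $s$ if $\{e:|f(s+e)-f(s)|<\delta\}$ is thick for every $\delta>0$. A measurable function has this property almost everywhere \citep[Section 1.7]{evans}. Call $s\neq0$ \emph{regular} if $g$ and $\mathbf{1}\{g=z\}$ are approximately continuous at both $s$ and $-s$. Almost every $s$ is regular. Call a finite set $S\subset\R$ \emph{admissible} if $\diam S<B$ and its nonzero differences are regular. We refer to its points as \emph{levels}.

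To \emph{expand} an admissible $S$, take a cluster from Lemma \ref{lem:cluster} and replace each level $u$ by a group $X_u=\{u+e_i:i\in I_u\}$, where $I_u$ is a nonempty set of indices. Given $\delta>0$, regularity lets us choose $W$ so that the following hold for every cluster in $W$ and all sets $I_u$.
\begin{itemize}
\item The groups are disjoint, and their union has diameter less than $B$.
\item For $u\neq w$, the payoff of a row in $X_u$ against a column in $X_w$ is within $\delta$ of $g(u-w)$. It equals $z$ exactly if $g(u-w)=z$.
\end{itemize}

\begin{lemma}
The number $z$ is finite.
\end{lemma}

\begin{proof}
Suppose not. Fix $K>2/\eta$ and $b\geqslant2K/\eta$, and expand an admissible set of $K+1$ levels with $\delta=1$. Payoffs between groups are bounded in absolute value by a constant $\Lambda$ that does not depend on the cluster. Give one level a whole $b$-cluster, of value $\beta$. Give each other level the two points of that cluster at which $|g(e_i-e_j)|$ is smallest, and let $\beta'$ be the value of this pair. By \eqref{eq:beta}, $|\beta'|\leqslant2|\beta|$, and shrinking $O$ makes $|\beta'|$ arbitrarily large.

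By Lemma \ref{lem:merge}, the group masses of a Nash solution are $2\Lambda$-optimal in $\operatorname{diag}(\beta,\beta',\ldots,\beta')$. If $\sigma=1$, this game has value at least $\beta'/(K+2)$, so each small group has mass at least $1/(K+2)-2\Lambda/\beta'$. If $\sigma=-1$, its value is at least $-|\beta'|/K$, so the large group has mass at most $(|\beta'|/K+2\Lambda)/|\beta|$. In both cases the large group has mass at most $2/K+o(1)<\eta$, which contradicts \eqref{eq:spread}.
\end{proof}

\paragraph{Step 2: the limiting game.}
Put $h(s)=g(s)-z$ for $s\neq0$. For admissible $S$, let $G[S]$ have zero diagonal and off-diagonal entries $h(u-w)$. From now on we subtract $z$ from all payoffs of an expansion. By \eqref{eq:beta}, if $O$ is small enough, every group of size at least $k\geqslant2$ then has value within $|z|/k+\delta$ of $0$.

\begin{lemma}\label{lem:inflate}
For every admissible $S$ and every $t\in S$, some Nash solution of $G[S]$ gives $t$ mass at least $\eta$.
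\end{lemma}

\begin{proof}
Expand $S$ with $k$ responses at each level other than $t$, and with so many at $t$ that they form a $(1-\eta)$-fraction of the instance. Apply \eqref{eq:spread} and Lemma \ref{lem:merge}. Then let $k\to\infty$ and $\delta\to0$, and use (F3).
\end{proof}

\begin{lemma}\label{lem:column}
If $S$ is admissible, $|S|\geqslant2$ and $G[S]$ is nonnegative, then $G[S]$ does not have exactly one zero column.
\end{lemma}

\begin{proof}
Suppose $a$ is the only zero column. Choose distributions $\bm P^+$ and $\bm P^-$ of full support on $S$ with $P^+_a>1-\eta$ and $P^-_a<\eta$. Both earn at least some $c>0$ against every other column. Expand $S$ using a $k^3$-cluster and give $k^2$ responses to $a$. The other levels will all get $k$ responses or all get $k^3$, as decided below. Take $k$ large and $\delta$ small, so that $|z|/k+\delta<c/2$.

Let $\gamma$ be the value of the group $X_a$, so $|\gamma|<c/2$. Rows outside $X_a$ earn exactly $0$ against $X_a$. Hence the lifts of $\bm P^\pm$ earn at least $P_a^\pm\gamma$ against $X_a$, and more than $c/2$ against the other columns. The value of the whole game is thus at least $\max\{P_a^+\gamma,P_a^-\gamma\}$. On the other hand, an optimal column strategy within $X_a$ holds any $\p$ to at most $\p(X_a)\gamma$.

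If $\gamma>0$, every Nash solution has $\p(X_a)>1-\eta$. Giving $k^3$ responses to the other levels then violates \eqref{eq:spread}. If $\gamma<0$, every Nash solution has $\p(X_a)<\eta$. If $\gamma=0$, the lift of $\bm P^-$ is a Nash solution with this property. In these two cases, giving $k$ responses to the other levels violates \eqref{eq:spread}.
\end{proof}

\paragraph{Step 3: a dichotomy for pairs of levels.}
Let $s\in(-B,B)$ be regular, and consider $G[\{0,s\}]$. If exactly one of $h(s),h(-s)$ is negative, the value is $0$ and no Nash solution uses the row containing the negative entry. This contradicts Lemma \ref{lem:inflate}. Lemma \ref{lem:column} excludes the case in which one is positive and the other is zero. So either $h(s)=h(-s)=0$, and we call $s$ \emph{neutral}, or the two have the same strict sign. In the latter case the unique Nash solution has masses proportional to $|h(s)|$ and $|h(-s)|$, so Lemma \ref{lem:inflate} gives
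\begin{equation}\label{eq:ratio}
\eta\leqslant h(s)/h(-s)\leqslant1/\eta\,.
\end{equation}

Next, let $\{0,s,s'\}$ be an admissible triple with $s$ and $s'$ neutral. Then $s-s'$ is neutral too. Indeed, $h(s-s')>0$ contradicts Lemma \ref{lem:column}. If $h(s-s')<0$, the level $0$ is the only Nash solution of $G[\{0,s,s'\}]$, which contradicts Lemma \ref{lem:inflate}.

Suppose the neutral numbers have positive measure. The differences of a set of positive measure fill a neighborhood of $0$ \citep{steinhaus}, so all sufficiently small regular numbers are neutral. For any regular $s\in(0,B)$, choose a fine partition $0=s_0<s_1<\cdots<s_k=s$ whose nonzero points and increments are regular. Almost every fine partition qualifies. Applying the previous paragraph to $s_i$ and $s_i-s_{i+1}$ shows inductively that $s$ is neutral. Thus $g=z$ almost everywhere on $(-B,B)$, as desired.

It remains to reach a contradiction when the neutral numbers have measure zero. In that case we shrink every thick set $W$ so that it contains only regular, non-neutral numbers in $(-B,B)$. As $O$ shrinks, one of $h(e_i-e_j)$ and $h(e_j-e_i)$ tends to $0$ by the definition of $z$, and so does the other by \eqref{eq:ratio}. We may therefore require of all clusters that
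\begin{equation}\label{eq:small}
0<|h(e_i-e_j)|<\delta\qquad\text{for all }i\neq j\,.
\end{equation}
A group of size $n$ now has a matrix within $\delta$ of $-zI$, and hence a value within $\delta$ of $-z/n$.

For $T\subseteq S$ and positive integers $\n=(n_w)_{w\in T}$, let $G[S;\n]$ be $G[S]$ with the diagonal entry at each $w\in T$ replaced by $-z/n_w$. Keeping exactly $n_w$ responses at each $w\in T$ in the proof of Lemma \ref{lem:inflate}, we obtain:
\begin{equation}\label{eq:inflate}
\text{for every $t\in S\setminus T$, some Nash solution of $G[S;\n]$ gives $t$ mass at least $\eta$.}
\end{equation}

\paragraph{Step 4: splitting a level.}
Fix $K$ with $(2/3)^K<\eta$, and put $L=K4^{K+1}$. For $k=K$, the following lemma contradicts \eqref{eq:inflate} and so completes the proof of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:split}
For each $0\leqslant k\leqslant K$ there are an admissible set $T\cup\{t\}$ with $|T|=k$ and $t\notin T$, sets $\Gamma_w$ of $L$ positive integers for $w\in T$, and a set $\Omega\subseteq\prod_{w\in T}\Gamma_w$ with $|\Omega|\geqslant4^{-k}L^k$, such that the following holds. For every $\n\in\Omega$, the game $G[T\cup\{t\};\n]$ is completely mixed, and its unique Nash solution gives $t$ mass at most $(2/3)^k$.
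\end{lemma}

\begin{proof}
For $k=0$, take a single level. Assume the statement for some $k<K$. Let $Y=\{t+e_i-e_1:1\leqslant i\leqslant b\}$, where the cluster satisfies \eqref{eq:small} and $b$ is chosen below. Choose $W$ so that $T\cup Y$ is admissible and the payoffs between $T$ and $Y$ are within $\delta$ of those between $T$ and $t$.

For nonempty $Y',Y''\subseteq Y$, let $H(Y',Y'')$ be the submatrix of $G[T\cup Y;\n]$ with rows $T\cup Y'$ and columns $T\cup Y''$. Merging the rows $Y'$ and the columns $Y''$ gives $G[T\cup\{t\};\n]$ up to $\delta$. Since $\Omega$ is finite, Lemma \ref{lem:merge} and (F3) give a $\delta$ for which the following holds for all $\n\in\Omega$ and all $Y',Y''$.
\begin{itemize}
\item[($*$)] Every optimal strategy of either player in $H(Y',Y'')$ gives positive mass to each level of $T$ and to the set $Y$. Every Nash solution gives $Y$ mass less than $2(2/3)^{k+1}$.
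\end{itemize}

For distinct $u,u'\in Y$, call $G[T\cup\{u,u'\};\n]$ the \emph{pair game}. By \eqref{eq:inflate} and ($*$), each of its rows is used by some Nash solution. By (F1), every optimal $\q$ therefore gives all rows the same payoff. If the pair game is not completely mixed, Lemma \ref{lem:kap} and ($*$) show that each player has an optimal strategy that vanishes at $u$ or at $u'$. We claim that some pair game is completely mixed for at least half of the $\n\in\Omega$.

\medskip\noindent\textbf{Case 1: $z\neq0$.}
Take $b=2$ and $Y=\{u,u'\}$. If an optimal $\q$ vanishes at $u'$, then appending a column of ones to $H(Y,\{u\})$ gives a singular square matrix. Its determinant is a polynomial of degree at most $k$ in the diagonal entries $d_w=-z/n_w$, $w\in T$. The coefficient of $\prod_wd_w$ is
\[
\det\begin{pmatrix}0&1\\h(u'-u)&1\end{pmatrix}\neq0\,.
\]
Each $d_w$ ranges over $L$ distinct values. By the Schwartz-Zippel lemma \citep{schwartz}, a nonzero polynomial of degree at most $k$ vanishes on at most a $k/L$-fraction of such a grid. The same argument applies with $u$ and $u'$ exchanged. Since $2k/L\leqslant4^{-k}/2$, the claim follows.

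\medskip\noindent\textbf{Case 2: $z=0$.}
Now $\n$ plays no role, and $G[S;\n]$ is the original game $A^S$. Take $b$ very large and suppose no pair game is completely mixed. For each pair, record a member at which an optimal $\p$ vanishes and a member at which an optimal $\q$ vanishes. Ramsey's theorem with four colors gives $Y'=\{u_1,\ldots,u_\ell\}$ with $\ell\geqslant(k+1)/\eta$, listed in increasing or decreasing order, with two properties. In every pair, an optimal $\q$ vanishes at the later member. Also, either every pair has an optimal $\p$ vanishing at the later member, or every pair has one vanishing at the earlier member.

By ($*$), $H(\{u_i\},\{u_i\})$ is completely mixed. Let $v_i$ be its value and $\p^i,\q^i$ its optimal strategies. For $i<j$, the recorded $\q$ of the pair $\{u_i,u_j\}$ is supported on $T\cup\{u_i\}$ and gives every row the value of that pair game. Playing it against $\p^i$ shows that this value is $v_i$, and hence that $\q=\q^i$. Consequently $\q^1$ holds every row of $H(Y',Y')$ to $v_1$. We now find a policy on $k+1$ rows that guarantees $v_1$.

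If $\p$ always vanishes at the later member, then the recorded $\p$ of each pair $\{u_1,u_j\}$ equals $\p^1$ by uniqueness. So $\p^1$ guarantees $v_1$ against all columns.

If $\p$ always vanishes at the earlier member, then $\val H(\{u_j\},\{u_i,u_j\})\geqslant v_i$ for $i<j$. Hence $v_j\geqslant v_i$, and $\val H(\{u_\ell\},\{u_i\})\geqslant v_i\geqslant v_1$ for all $i\leqslant\ell$. The game $H(\{u_\ell\},Y')$ has $k+1$ rows, so by (F2) it has an optimal column strategy on at most $k+1$ columns. By ($*$), these columns are $T\cup\{u_i\}$ for some $i$. Therefore
\[
\val H(\{u_\ell\},Y')=\val H(\{u_\ell\},\{u_i\})\geqslant v_1\,.
\]

In both situations, the instance $T\cup Y'$ has a Nash solution on $k+1$ of its $k+\ell$ responses. This contradicts \eqref{eq:spread} and proves the claim.

\medskip
Fix a pair $\{u,u'\}$ as in the claim. For each $\n\in\Omega$ that makes its game completely mixed, ($*$) shows that one of the two levels has mass less than $(2/3)^{k+1}$. So there is $\Omega'\subseteq\Omega$ with $|\Omega'|\geqslant|\Omega|/4$ on which the game is completely mixed and the same level, say $u'$, has such a mass. By (F3), both properties persist when the diagonal entry at $u$ is changed from $0$ to $-z/n_u$ with $n_u$ large. Let $\Gamma_u$ consist of $L$ sufficiently large integers. Then $T\cup\{u\}$, the level $u'$ and the set $\Omega'\times\Gamma_u$ satisfy the statement for $k+1$.
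\end{proof}

\section{Preference Matching with a Bounded Number of Responses}

The instances in Theorem \ref{thm:main} can be arbitrarily large. In this section, we let the payoff use information about their size. We treat exact matching in Theorem \ref{thm:exact} and approximate matching in Theorem \ref{thm:window}, with proofs in Sections \ref{sec:pf-exact} and \ref{sec:pf-window}. Rewards are unrestricted, and $g$ need not be measurable.

\citet{shi} observed that the matrix $n\mathbf{1}\{i=j\}-\pi_j/\pi_i$ matches the target when the size $n$ is known exactly. Since this is rarely the case for an LLM, we ask:
\begin{center}
\emph{How accurately must the number of responses be known?}
\end{center}
For real $N$, define $g_N(s)=e^{-s}-N\mathbf{1}\{s=0\}$. Their matrix corresponds to $-g_n$, and it turns out to be essentially the only solution.

\begin{theorem}\label{thm:exact}
Let $n\geqslant3$. A payoff $g$ has zero error on all instances of size $n$ if and only if $g=cg_n+C$ for constants $c\neq0$ and $C$. No payoff has zero error on all instances of two different sizes $2\leqslant m<M$.
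\end{theorem}

In particular, a continuous $\Psi$ fails at every single size $n\geqslant3$. To treat approximate knowledge of the size, define
\[
\cE(m,M)=\inf_g\ \sup\{\err(g,X):m\leqslant|X|\leqslant M\}\,.
\]

\begin{theorem}\label{thm:window}
For all integers $3\leqslant m<M$,
\[
\frac1{22}\left(1-\frac mM\right)\leqslant\cE(m,M)\leqslant\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\leqslant1-\frac mM\,.
\]
For consecutive sizes,
\[
\left(1-\frac{5}{4(m-1)}\right)\frac1{8m}\leqslant\cE(m,m+1)\leqslant\frac1{8m}\,.
\]
\end{theorem}

Thus, up to constants, a small matching error $\epsilon$ is achievable exactly when the number of responses is known to relative accuracy $\epsilon$.

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:pf-exact}

We first solve the game defined by $g_N$.

\begin{lemma}\label{lem:gN}
Let $|X|=n\geqslant2$, $\bm\pi=\bm\pi^X$ and $R=\sum_i1/\pi_i$. If $N>n-1$ and $c\neq0$, the payoff $cg_N$ has the unique Nash solution $p_j\propto R\pi_j+N-n$.
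\end{lemma}

\begin{proof}
The matrix of $g_N$ is $A_{ij}=\pi_j/\pi_i-N\mathbf{1}\{i=j\}$. Direct summation gives
\[
\sum_i(R\pi_i+N-n)A_{ij}=-N(N-n)\quad\text{and}\quad\sum_jA_{ij}(1/\pi_j+N-n)=-N(N-n)\,.
\]
Both weight vectors are positive because $N-n>-1$. After normalization, each makes the opponent indifferent, so both are optimal in $cA$. By (F1), the difference $\bm d$ of two Nash solutions satisfies $Nd_j=\pi_j\sum_id_i/\pi_i$ for all $j$. Summing over $j$ gives $\sum_id_i/\pi_i=0$, so $\bm d=0$.
\end{proof}

The case $N=n$ proves sufficiency. For necessity, normalize $g(0)=0$ and put $\phi(r,s)=e^rg(r-s)$. If $\err(g,X)=0$, then all columns are tight for $\bm\pi^X$ by Lemma \ref{lem:kap} and (F1). Comparing columns $s\neq s'$ gives
\begin{equation}\label{eq:equalize}
\sum_{r\in X\setminus\{s,s'\}}\big(\phi(r,s)-\phi(r,s')\big)=\phi(s,s')-\phi(s',s)\,.
\end{equation}
Since $n\geqslant3$, we can vary one $r$ and keep the rest of $X$ fixed. Hence $\phi(r,s)-\phi(r,s')$ does not depend on $r\notin\{s,s'\}$. Comparing through the point $0$, we can write it as $\omega(s)-\omega(s')$ with $\omega(0)=0$.

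The identity $\phi(r+t,s+t)=e^t\phi(r,s)$ yields $\omega(s+t)=\omega(t)+e^t\omega(s)$. Exchanging $s$ and $t$ shows that $\omega(s)=c(e^s-1)$ for a constant $c$. Taking $r=0$, we find $g(s)=ce^{-s}+c'$ for all $s\neq0$, with $c'$ constant. For such a payoff, \eqref{eq:equalize} reads $c'=(|X|-1)c$ at every size $|X|\geqslant2$. Thus $g=cg_n$, and $c\neq0$ by uniqueness of the Nash solution. Zero error at a second size would force $c=0$. \qed

\subsection{Proof of Theorem \ref{thm:window}}\label{sec:pf-window}

\paragraph{Upper bounds.}
In the notation of Lemma \ref{lem:gN}, let $\bm u$ be the uniform policy, $\lambda=N/n$, $\chi=R/n^2$ and $t=\TV(\bm u,\bm\pi)\in(0,1)$. The Nash solution is $\bm\pi+\frac{\lambda-1}{\chi+\lambda-1}(\bm u-\bm\pi)$. Choose a set $Z$ with $\bm u(Z)=\bm\pi(Z)+t$, and put $\alpha=\bm\pi(Z)\leqslant1-t$. The Cauchy-Schwarz inequality on $Z$ and on its complement gives $\chi=\sum_iu_i^2/\pi_i\geqslant1+t^2/(\alpha(1-\alpha))$. Therefore
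\[
\err(g_N,X)\leqslant\frac{|\lambda-1|}{D}\,,\qquad\text{where }D=\frac\lambda t+\frac{t}{\alpha(1-\alpha)}\geqslant\frac\lambda t+4t\,.
\]
In particular $D\geqslant4\sqrt\lambda$, so the error is at most $|N-n|/(4\sqrt{Nn})$. For $N=m+1/2$ and $n\in\{m,m+1\}$, this is at most $1/(8m)$.

Now take $N=M$, so that $\lambda\geqslant1$. If $t\leqslant1/2$, then $D\geqslant2\lambda+2\geqslant(\sqrt\lambda+1)^2$. If $t>1/2$, then $\alpha(1-\alpha)\leqslant t(1-t)$, so $D\geqslant\lambda/t+1/(1-t)\geqslant(\sqrt\lambda+1)^2$. The error is thus at most $(\sqrt\lambda-1)/(\sqrt\lambda+1)$, and $\lambda\leqslant M/m$.

\paragraph{Lower bounds.}
Put $a=m-1$ and $b=M-1$. We will show that
\begin{equation}\label{eq:lower}
\cE(m,M)\geqslant\left(1-\frac5{4a}\right)\frac{b-a}{4(a+b)}\qquad\text{whenever }b\leqslant5a\,.
\end{equation}
This gives the bound for consecutive sizes, and the right side is at least $\frac3{64}(1-m/M)$. If $b>5a$, restricting to sizes at most $5a+1$ gives $\cE(m,M)\geqslant1/16$. So \eqref{eq:lower} suffices.

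The right side of \eqref{eq:lower} is less than $1/6$. We may therefore fix $g$ with $g(0)=0$ and a number $\epsilon<1/6$ strictly above its worst-case error, and bound $\epsilon$ from below. Put $w=\sqrt{ab}$ and $\tau=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)<1/2$.

Our instances have one \emph{top} response of reward $0$ and $k\in\{a,b\}$ \emph{low} responses from a short interval around $-\log w$. If the interval is short enough, every Nash solution is within $\epsilon$ of the policy with mass $w/(w+k)$ on the top response and $1/(w+k)$ on each low one. This top mass is $(1+\tau)/2$ for $k=a$ and $(1-\tau)/2$ for $k=b$. Hence
\begin{equation}\label{eq:interior}
\text{every Nash solution has top mass in }[1/12,11/12]\,.
\end{equation}

Split the interval into four classes according to which of $g(t),g(-t)$ vanish. One class is uncountable, so its set of triples $(t,g(t),g(-t))$ contains one of its own accumulation points. We obtain distinct $t_1,t_2,\ldots$ with $g(t_i)\to U$ and $g(-t_i)\to V$, where both limits are finite and a sequence with limit zero is identically zero. By the infinite Ramsey theorem and a diagonal argument, we may also assume that $g(t_i-t_j)\to\mu$ and $g(t_j-t_i)\to\nu$ in $[-\infty,\infty]$ as $j>i\to\infty$.

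For $k\in\{a,b\}$, let $\p^\ell$ be a basic Nash solution on $\{0,t_{\ell+1},\ldots,t_{\ell+k}\}$, and let $\q^\ell$ be an optimal column strategy. The values are bounded because the top row and column are. Along a subsequence, $\p^\ell\to\p$, $\q^\ell\to\q$, the values tend to some $v$, and the set of tight columns is fixed. Let $P=P_k$ be the top mass of $\p$.

\paragraph{Step 1: the low block.}
We show that $\mu$ and $\nu$ are finite, using $k=b\geqslant3$. Since $\epsilon(w+b)<b/3$, fewer than $b/3$ low coordinates of $\p$ vanish. If $\mu$ or $\nu$ were $-\infty$, the payoff against the last or first low column would tend to $-\infty$, which is impossible. Suppose $\mu=\infty$, and let $i$ be the position of the first positive low coordinate. Later columns are not tight, so at most $i+1$ columns are. As $\p^\ell$ is basic and uses the top row, at most $i$ low coordinates are positive. Then at least $\max\{i-1,b-i\}\geqslant b/3$ of them vanish, a contradiction. The case $\nu=\infty$ is symmetric.

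The low block thus converges to the $k\times k$ matrix $D_k$ with $0$ on the diagonal, $\mu$ above it and $\nu$ below it. Let $\beta_k=\val(D_k)$. If $\mu\nu\leqslant0$, there is a saddle point on the diagonal and $\beta_k=0$.

If $\mu\nu>0$, a row strategy $\bm x$ equalizes the columns exactly when $\mu x_j=\nu x_{j+1}$ for all $j<k$, and similarly for the column player. Both solutions are positive, so $D_k$ is completely mixed by (F1). Let $\rho\in(0,1]$ be the ratio of the smaller to the larger of $|\mu|,|\nu|$, and put $s_k=1+\rho+\cdots+\rho^{k-1}$. Then $\beta_k$ has the sign of $\mu$, and $|\beta_k|=\min\{|\mu|,|\nu|\}\,s_{k-1}/s_k$ for every $k\geqslant2$. Since $s_{k-1}s_{k+1}=s_k^2-\rho^{k-1}$ and $s_k^2\geqslant k^2\rho^{k-1}$, we have $1-1/k^2\leqslant\beta_k/\beta_{k+1}\leqslant1$. Multiplying over $a\leqslant k<b$ gives
\begin{equation}\label{eq:betaratio}
0\leqslant1-\frac{\beta_a}{\beta_b}\leqslant\frac{b-a}{a(b-1)}\,.
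\end{equation}

\paragraph{Step 2: the top row and column.}
First, $V\neq0$. Otherwise the top row is zero, and the guaranteed payoff is linear on the segment from the top response to the normalized low part of $\p^\ell$. An endpoint is then a Nash solution, contrary to \eqref{eq:interior}.

Second, the top column is tight. A basic solution on at least two rows has a tight low column. Writing $\hat\p$ for the normalized low part of $\p$, we get
\[
v=PV+(1-P)\min_j(\hat\p^\top D_k)_j\leqslant PV+(1-P)\beta_k\,.
\]
If the top column were not tight, $\q^\ell$ would avoid it, giving $v\geqslant\max\{V,\beta_k\}$. Then $\beta_k=V\neq0$, and $\hat\p$ would be optimal in the completely mixed game $D_k$. So $\p^\ell$ would have full support for large $\ell$, and all columns would be tight by (F2). This contradiction shows that $v=(1-P)U$.

Third, $U\neq0$. Otherwise the top column is zero and tight, so every game in the sequence has value $0$. For large $\ell$, the top response alone is then a Nash solution if $V>0$, and the normalized low part of $\p^\ell$ is one if $V<0$. Both contradict \eqref{eq:interior}.

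\paragraph{Step 3: comparing the two sizes.}
By Lemma \ref{lem:merge}, the function $x\mapsto\min\{(1-x)U,\ xV+(1-x)\beta_k\}$ on $[0,1]$ attains its maximum $v$ at the interior point $P$. The first term equals $v$ there and has nonzero slope. Hence the second term also equals $v$, and $U(V-\beta_k)\geqslant0$. It follows that $UV=Uv+(1-P)U(V-\beta_k)>0$, so $\beta_k/V\leqslant1$. Equating the two terms gives $1/(1-P_k)=1+(U-\beta_k)/V$. By \eqref{eq:betaratio}, or trivially if $\mu\nu\leqslant0$,
\[
\frac1{1-P_a}-\frac1{1-P_b}=\frac{\beta_b-\beta_a}{V}\leqslant\frac{b-a}{a(b-1)}\,.
\]
Put $\xi=\tau-2\epsilon$. Then $1-P_a\leqslant(1-\xi)/2$ and $1-P_b\geqslant(1+\xi)/2$, so the left side is at least $4\xi$ if $\xi>0$. Whatever the sign of $\xi$, we conclude that
\[
\epsilon\geqslant\frac\tau2-\frac{b-a}{8a(b-1)}\,.
\]
Finally, $\tau\geqslant(b-a)/(2(a+b))$ and $a+b\leqslant\frac52(b-1)$, which yields \eqref{eq:lower}. \qed

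\section{Conclusions}

We have shown that the failure of preference matching in game-theoretic alignment does not depend on smoothness or on asking for exact equality. When the number of responses is unknown, no measurable payoff improves on the uniform policy in the worst case. When that number is known approximately, the best error is of the order of the relative uncertainty. We have also determined exactly how much asymmetry is compatible with Smith consistency.

Several questions remain. Theorem \ref{thm:main} gives no bound on the size of its hard instances, and we do not know whether its minimax value extends to non-measurable payoffs. The constant in Theorem \ref{thm:window} is shown to be asymptotically sharp only for consecutive sizes. All our results are worst-case statements about unregularized games, so the error on typical reward distributions is also open.

\appendix
\section{Proofs of Lemmas \ref{lem:kap} and \ref{lem:merge}}\label{app:lemmas}

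Replacing $A$ by $-A^\top$ exchanges the players, so we treat only the row player.

\begin{proof}[Proof of Lemma \ref{lem:kap}]
Shift $A$ so that its value is $0$, and let $\p,\q$ be optimal. By (F1), $A\q=0$, so $A$ is singular. Let $\bm x\neq0$ satisfy $\bm x^\top A=0$. If $\bm x$ were not a multiple of $\p$, some vector $\p+t\bm x$ would be nonnegative and nonzero with a zero coordinate. Its normalization would be optimal without full support. Hence $\p$ spans the left kernel and $\q$ spans the right kernel, so both are unique.

If $q_j=0$, the $j$th unit vector is orthogonal to the right kernel, so it equals $\bm x^\top A$ for some $\bm x$. Choose $t$ so that $\bm x+t\p$ is nonnegative with a zero coordinate. This vector is nonzero and its normalization is optimal, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:merge}]
The lift of any $\bm P$ earns at least $(\bm P^\top G)_c-\delta$ against each column in group $c$. Hence $\val(A)\geqslant\val(G)-\delta$. Now let $\bm P$ be the vector of group masses of an optimal $\p$. An optimal column strategy of block $(c,c)$ holds $\p$ to at most $(\bm P^\top G)_c+\delta$. Thus
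\[
\val(G)-\delta\leqslant\val(A)\leqslant\min_c(\bm P^\top G)_c+\delta\leqslant\val(G)+\delta\,,
\]
which gives both claims.
\end{proof}

\end{document}
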